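\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}

\begin{document}

\begin{frontmatter}

\title{Non-parametric Marginal Polytope of a Hierarchical Deformed Exponential Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a finite state space, the gradient of the normalizing function of a deformed exponential family is onto the interior of the marginal polytope, as shown by G.~Pistone. We prove the infinite-dimensional version for all hierarchical models, with interactions of any order on arbitrary product probability spaces, when the deformed exponential has superlinear and at most polynomial growth. Each interior point comes from a unique bounded potential, with bounds that do not depend on the state spaces. The conclusion fails for deformations of exponential or stretched exponential growth. In Kaniadakis' family it holds for $0<\kappa<1$ and fails for $\kappa=0$. The proof rests on the hypergraph removal lemma.
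\end{abstract}

\end{frontmatter}

\section{Introduction}

\citet{P11} extended to deformed exponential families on a finite state space the classical theorem on the marginal polytope \citep[Th.~3.6]{B86}. The gradient mapping is onto the interior of the polytope, and there the convex conjugate is a Legendre transform. That paper leaves aside the non-parametric form of these two statements and suggests an extension to infinite state spaces along the lines of \citet{PS95}.

We study this problem for hierarchical models. The statistics are all bounded functions of some prescribed, possibly overlapping, groups of variables, so the mean parameters are marginal densities. In contrast with the finite case, the answer depends on the deformation. The theorem can fail for the ordinary exponential, while an arbitrarily small Kaniadakis deformation makes it true for every hierarchical model.

Sec.~\ref{sec:back} fixes the notation and recalls the removal lemma. In Sec.~\ref{sec:finite} we bound the potentials on finite state spaces, uniformly in their size. The main results are Th.~\ref{th:interior}, \ref{th:main} and \ref{th:mixed} in Sec.~\ref{sec:polytope}. The counterexamples are in Sec.~\ref{sec:fast}, and the comparison with earlier work is in Sec.~\ref{sec:disc}.

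\section{Background}
\label{sec:back}

We follow \citet[Ch.~10]{N11}. Take a continuous, strictly increasing $\phi\colon\reals_>\to\reals_>$ such that $\ln_\phi(v)=\int_1^v dy/\phi(y)$ is onto $\reals$, and write $f=\exp_\phi$ for its inverse. Then $f$ is $C^1$ and strictly convex, $f(0)=1$, $f'=\phi\circ f$, and both $f$ and $f'$ tend to $0$ at $-\infty$. By convexity,
\begin{equation}\label{eq:fprime}
 (f(t)-1)/t\le f'(t)\le f(t+1),\qquad t>0.
\end{equation}
We consider two growth conditions:
\begin{align}
 &f(t)\le t^\gamma &&\text{for some $\gamma$ and all large $t$},\tag{P}\label{eq:P}\\
 &f(\Lambda t)\ge f(t)^2 &&\text{for some $\Lambda>1$ and all large $t$}.\tag{E}\label{eq:E}
\end{align}
In the terminology of \citet{KR61}, the first follows from the $\Delta_2$-condition and the second is the $\Delta^2$-condition.

\begin{example}[Kaniadakis]
For $0<\kappa<1$, the function $f(t)=(\kappa t+\sqrt{1+\kappa^2t^2})^{1/\kappa}$ of \citet{K01} satisfies \eqref{eq:P}. Its $\phi(v)=2v/(v^\kappa+v^{-\kappa})$ is smooth and unbounded, with $\phi'>0$. The limit case $\kappa=0$ is the ordinary exponential, which satisfies \eqref{eq:E}.
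\end{example}

\begin{example}[Stretched exponential]
If $f(t)=\exp(t^\beta)$ for large $t$, with any $\beta>0$, then \eqref{eq:E} holds with $\Lambda=2^{1/\beta}$.
\end{example}

Let $(\cX,\mu)$ be the product of finitely many arbitrary probability spaces $(\cX_i,\mu_i)$, $i\in I$. Densities and the expectation $\E$ refer to $\mu$. For $A\subset I$, let $\E_A$ be the conditional expectation given $x_A=(x_i)_{i\in A}$, so that $\E_A\E_S=\E_{A\cap S}$. We denote by $\cP$ the set of densities which are bounded and bounded away from zero.

A \emph{hierarchical model} is given by a non-empty family $\Delta$ of subsets of $I$, its \emph{faces}, closed under taking subsets. Its space of \emph{potentials} $W\subset L^\infty(\mu)$ consists of the sums of bounded functions of $x_A$, $A\in\Delta$. With the decomposition of \citet{H48}, put
\[
 u_A=\sum_{R\subset A}(-1)^{|A\setminus R|}\E_Ru,\qquad \Pi u=\sum_{A\in\Delta}u_A .
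\]
The operator $\Pi$ is a self-adjoint projection, bounded on each Lebesgue space, and $W=\Pi L^\infty$. Thus $W$ is a Banach space for the supremum norm. For a density $q$, knowing $\Pi q$ is the same as knowing the marginal densities $\E_Aq$, $A\in\Delta$.

For $u\in W$ and $S\in\Delta$, put $u^S=\sum_{S\subset A\in\Delta}u_A$. If $R\subset A$ and $A\not\supset S$, then $R\cap S$ is a proper subset of $S$. Hence Jensen's inequality gives, for $1\le\rho<\infty$,
\begin{equation}\label{eq:slice}
 \E_S|u-u^S|^\rho\le C\sum_{T\subsetneq S}\E_T|u|^\rho,\qquad |u|\le C\sum_{S\in\Delta}\E_S|u|,
\end{equation}
where $C$ depends only on $\Delta$ and $\rho$.

Fix $p\in\cP$. As in \citet{P11}, the $\phi$-exponential family is
\[
 p_u=f(u-K(u))\,p,\qquad u\in V=\{u\in W\colon \E[pu]=0\},
\]
where $K(u)$ is determined by $\E p_u=1$. The same formula defines $K$ on all of $W$, and $K(u+t)=K(u)+t$ for $t\in\reals$. The functional $K$ is convex and $K(u)\le\esssup u$. By the implicit function theorem it is $C^1$, with $DK(u)v=\E[v\,\nabla K(u)]$ and
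\begin{equation}\label{eq:grad}
 \nabla K(u)=\frac{\Pi\big(p\,f'(u-K(u))\big)}{\E[p\,f'(u-K(u))]}.
\end{equation}
So $\nabla K(u)$ records the marginals of the \emph{escort density}, which is proportional to $\phi(p_u/p)\,p$. (The formula printed in \citet{P11} has $p_u$ in place of the last factor; differentiation gives $p$.) The convex conjugate is
\[
 K^*(\eta)=\sup_{u\in W}\big(\E[\eta u]-K(u)\big),\qquad \eta\in W.
\]

To pass from finite to general spaces we use products $\cQ$ of finite partitions of the $\cX_i$ into sets of positive measure. The cells of $\cQ$ form a finite product space. The conditional expectation $h\mapsto h_\cQ$ commutes with $\Pi$, and $h_\cQ\to h$ in $L^1$ along the net of refinements. A \emph{step function} is one which is constant on the cells of some $\cQ$.

We need the hypergraph removal lemma \citep{G07,NRS06,RS06}, in the form of \citet[Th.~1.13]{T06}. Let the $\cX_i$ be finite with uniform measure. Let $A$ range over a family of subsets of $I$ of equal positive size, and let $D_A\subset\cX$ depend on $x_A$ only. For each $\epsilon>0$ there is $\delta>0$, depending only on $\epsilon$ and $|I|$, with the following property. If $\mu(\bigcap D_A)\le\delta$, then there are sets $D_A'$, depending on $x_A$ only, with $\bigcap D'_A=\emptyset$ and $\mu(D_A\setminus D_A')\le\epsilon$.

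We also use the subsequence splitting lemma of Kadec and Pe\l czy\'nski \citep[Sec.~5.2]{AK06}. If $\xi_n\ge0$ have bounded expectations, then along a subsequence there are $t_n\to\infty$ such that $\xi_n\one_{\{\xi_n\le t_n\}}$ is uniformly integrable. This is a statement about laws, so the probability space may vary with $n$.

\section{Finite state space}
\label{sec:finite}

In this section the $\cX_i$ are finite and the $\mu_i$ are strictly positive. \emph{No constant depends on the spaces $(\cX_i,\mu_i)$.}

Fix $B\ge1$. A positive measure $\nu$ on $\cX$ is \emph{dominated} if its marginals satisfy $\nu_A\le B\mu_A$ for all $A\in\Delta$. In that case, considering each $u_A$ separately,
\begin{equation}\label{eq:dom}
 \|u\|_{L^\rho(\nu)}\le C\|u\|_{L^\rho(\mu)},\qquad u\in W .
\end{equation}
We say that $\nu$ is \emph{balanced} if its marginals on the faces are those of $q\mu$ for some function $q$ with $1/B\le q\le B$. A balanced measure is dominated.

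For $S\in\Delta$, let $\Delta_S=\{A\subset I\setminus S\colon A\cup S\in\Delta\}$. The \emph{slice} of $\nu=h\mu$ at $x_S$ is the measure $h(x_S,\cdot)\mu_{I\setminus S}$. If $\nu$ is dominated or balanced for $\Delta$, then so is each slice for $\Delta_S$, with the same $B$.

\begin{lemma}\label{lem:removal}
For each $\epsilon>0$ there is $\delta=\delta(\Delta,B,\epsilon)>0$ with the following property. If $\nu$ is dominated, $D=\bigcap_{A\in\Delta}D_A$ with $D_A$ depending on $x_A$ only, and $\mu(D)\le\delta$, then $\nu(D)\le\epsilon$.
\end{lemma}

\begin{proof}
Suppose first that the $\mu_i$ are uniform. Add one-point factors to give all faces the same size, and apply the removal lemma. Then $D\subset\bigcup_A(D_A\setminus D_A')$, so $\nu(D)\le B\sum_A\mu(D_A\setminus D'_A)$ is small. If the $\mu_i$ are rational, split the points into copies of equal mass and spread $\nu$ evenly over the copies. In general, replace each $\mu_i$ by a rational probability within a factor $2$ of it. This changes $B$ and $\mu(D)$ by a factor at most $2^{|I|}$.
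\end{proof}

A dominated measure may live on a very small set. Nevertheless, it sees the sign of a potential almost as $\mu$ does. We write $u_+$ and $u_-$ for the positive and negative parts.

\begin{lemma}\label{lem:onesided}
Let $1\le\rho<\infty$ and $u\in W$.
\begin{enumerate}
\item If $\nu$ is dominated and $\epsilon>0$, then, with $C=C(\Delta,B,\rho,\epsilon)$,
\[
 \int u_+^\rho\,d\nu\le\epsilon\int|u|^\rho\,d\mu+C\int u_+^\rho\,d\mu .
\]
\item If $\nu$ is balanced, then, with $C=C(\Delta,B,\rho)$,
\[
 \int|u|^\rho\,d\mu\le C\Big(\int u_+^\rho\,d\mu+\int u_-^\rho\,d\nu\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By induction on $|I|$, we may assume both items for each $\Delta_S$ with $S\ne\emptyset$. Consider a sequence of instances $(\cX,\mu,\nu,u)$, whose index we omit, with $\nu$ dominated and
\begin{equation}\label{eq:seq}
 \|u\|_{L^\rho(\mu)}=1,\qquad \|u_+\|_{L^\rho(\mu)}\to0 .
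\end{equation}
We claim that, along a subsequence,
\begin{equation}\label{eq:split}
 u=z+\sum_{\emptyset\ne S\in\Delta}y_S,
\end{equation}
with the following properties.
\begin{itemize}
\item Each summand is bounded in $L^\rho(\mu)$, and its positive part tends to $0$ in $L^\rho(\mu)$.
\item Each $y_S$ is a sum of functions of $x_A$ with $S\subset A\in\Delta$.
\item We have $z=\sum_{A\in\Delta}\zeta_A(x_A)$, with each $|\zeta_A|^\rho$ uniformly integrable.
\end{itemize}

Start from $\zeta_A=u_A$. Write $z=\sum\zeta_A$ and $m=\sum|\zeta_A|^\rho$ for the current values. We treat the non-empty faces in order of increasing size, and no step increases any $|\zeta_A|$. We maintain that $z_+\to0$ in $L^\rho(\mu)$, and that $\E_Tm$ is uniformly integrable for $T=\emptyset$ and for each face $T$ already treated.

At the face $S$, the splitting lemma gives sets $D$, depending on $x_S$ only, such that $\mu(D)\to0$ and $\one_{D^c}\E_Sm$ is uniformly integrable. Put $y_S=\one_D\sum_{A\supset S}\zeta_A$, and replace $\zeta_A$ by $\one_{D^c}\zeta_A$ for $A\supset S$. For $A\not\supset S$, the function
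\[
 \E_S|\zeta_A|^\rho=\E_{A\cap S}|\zeta_A|^\rho\le\E_{A\cap S}m
\]
is uniformly integrable. Therefore the new $\E_Sm$ is uniformly integrable, and $\one_D\zeta_A\to0$ in $L^\rho(\mu)$ for $A\not\supset S$. Up to errors tending to $0$ in $L^\rho(\mu)$, the function $y_S$ and the new $z$ are thus the old $z$ multiplied by $\one_D$ and by $\one_{D^c}$. So their positive parts tend to $0$. At the end $|\zeta_A|^\rho\le\E_Am$ is uniformly integrable, and the claim is proved.

Next we show that the positive part of each summand in Eq.~\eqref{eq:split} tends to $0$ also in $L^\rho(\nu)$. For fixed $x_S$, the function $y_S$ is a potential for $\Delta_S$. Apply item 1 on each slice and average over $x_S$. Since $\epsilon$ is arbitrary, $\int(y_S)_+^\rho\,d\nu\to0$.

For $z$, fix $\tau,t>0$ and divide $[-t,t]$ into finitely many intervals of length at most $\tau/|\Delta|$. For each choice of intervals $(J_A)$, consider the set $\bigcap_A\{\zeta_A\in J_A\}$. If it meets $\{z>2\tau\}$, it is contained in $\{z>\tau\}$, whose $\mu$-measure tends to $0$. By Lemma~\ref{lem:removal}, the total $\nu$-measure of the sets which meet $\{z>2\tau\}$ tends to $0$. Also $\nu(|\zeta_A|>t)\le C/t$, with $t$ arbitrary. Hence $\nu(z>2\tau)\to0$ for every $\tau$. By domination $|z|^\rho$ is uniformly integrable for $\nu$, so $z_+\to0$ in $L^\rho(\nu)$.

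We can now prove the two items.
\begin{enumerate}
\item If the inequality fails for some $\epsilon$, then by Eq.~\eqref{eq:dom} there is a sequence satisfying Eq.~\eqref{eq:seq} with $\int u_+^\rho\,d\nu\ge\epsilon$. But $u_+$ is at most the sum of the positive parts in Eq.~\eqref{eq:split}, a contradiction.
\item If the inequality fails, there is a sequence satisfying Eq.~\eqref{eq:seq} with $\nu$ balanced and $u_-\to0$ in $L^\rho(\nu)$. The negative part of a summand is at most $u_-$ plus the positive parts of the others. So every summand tends to $0$ in $L^\rho(\nu)$. Item 2 on the slices gives $y_S\to0$ in $L^\rho(\mu)$. Moreover $\E[qz]=\int z\,d\nu\to0$ and $\E z_+\to0$, so $\E|z|\to0$. By uniform integrability $z\to0$ in $L^\rho(\mu)$. This contradicts $\|u\|_{L^\rho(\mu)}=1$.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{th:bound}
Let $g\colon\reals\to[0,\infty[$ be continuous and non-decreasing, with $g(-\infty)=0$, $g(+\infty)=+\infty$, and at most polynomial growth. Let $p,q,c$ be functions with $1/B\le p,q\le B$ and $|c|\le B$. If $u\in W$ and
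\[
 \Pi\big(p\,g(u+c)\big)=\Pi q,
\]
then $\|u\|_\infty\le C(\Delta,g,B)$.
\end{theorem}

\begin{proof}
Put $\ell=u+c$. The measure $\nu=p\,g(\ell)\mu$ is balanced. We show, by induction on the size of $S\in\Delta$, that $\E_S|u|^\rho\le C_\rho$ everywhere, for all $1\le\rho<\infty$. By Eq.~\eqref{eq:slice} this proves the theorem.

Fix $x_S$ and work on the slice at $x_S$. Write $\|\cdot\|_\mu$ and $\|\cdot\|_\nu$ for the $L^\rho$ norms there. Write $\ell=v+w$, where $v=u^S$ is a potential for $\Delta_S$. By Eq.~\eqref{eq:slice} and the induction hypothesis, each $\mu$-moment of $w$ on the slice is bounded. For $S=\emptyset$ this holds because $w=c$.

For every $\epsilon>0$ we have
\begin{equation}\label{eq:three}
\begin{gathered}
 \|\ell_+\|_\mu\le\epsilon\|\ell\|_\nu+C_\epsilon,\qquad
 \|\ell_-\|_\nu\le\epsilon\|\ell\|_\mu+C_\epsilon,\\
 \|w\|_\nu\le\epsilon\|\ell\|_\nu+C_\epsilon .
\end{gathered}
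\end{equation}
The first inequality holds because $p\,g(\ell)\ge\epsilon^{-\rho}$ where $\ell$ is large. The second holds because $p\,g(\ell)\le\epsilon^\rho$ where $-\ell$ is large. For the third, on the set $\{|w|>\epsilon|\ell|\}$ we have
\[
 p\,g(\ell)|w|^\rho\le B\,g(|w|/\epsilon)\,|w|^\rho ,
\]
and the $\mu$-integral of the right side is controlled by a higher moment of $w$. This is the only place where polynomial growth is used.

The third inequality with $\epsilon=1/2$, together with Eq.~\eqref{eq:dom} on the slice, gives $\|\ell\|_\nu\le C(\|v\|_\mu+1)$. Also $\|\ell\|_\mu\le\|v\|_\mu+C$. Item 2 of Lemma~\ref{lem:onesided} and Eq.~\eqref{eq:three} now give
\[
 \|v\|_\mu\le C\big(\|\ell_+\|_\mu+\|w\|_\mu+\|\ell_-\|_\nu+\|w\|_\nu\big)\le C'\epsilon\|v\|_\mu+C'_\epsilon ,
\]
where $C'$ does not depend on $\epsilon$. The choice $\epsilon=1/(2C')$ bounds $\|v\|_\mu$, and hence $\E_S|u|^\rho$.
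\end{proof}

\section{Marginal polytope}
\label{sec:polytope}

We return to arbitrary spaces $(\cX_i,\mu_i)$. The \emph{marginal polytope} is
\[
 M=\{\eta\in W\colon \E[\eta u]\le\esssup u\ \text{ for all }u\in W\}.
\]
On a finite space this is the usual polytope, described by its support function. In general it is enough to test step functions $u$, because $u_\cQ\le\esssup u$. So $M$ contains the marginals of every joint law whose marginal densities are bounded, even if the law itself is singular; compare \citet{K64}.

We denote by $M^\circ$ the interior of $M$ in the hyperplane $\{\eta\in W\colon\E\eta=1\}$. If $q$ is a density, then
\begin{equation}\label{eq:easy}
 q\text{ bounded away from }0,\ \ \Pi q\text{ bounded}\quad\Longrightarrow\quad\Pi q\in M^\circ .
\end{equation}
Indeed, $q+\xi$ is a density for each small centered $\xi\in W$, and $\Pi(q+\xi)=\Pi q+\xi$. The next theorem is a strong converse.

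\begin{theorem}\label{th:interior}
For every hierarchical model, $M^\circ=\Pi\cP$. More precisely, if $\eta\in M$, $\|\eta\|_\infty\le B$ and $0<\tau<1$, then $(1-\tau)\eta+\tau=\Pi q$ for a density $q$ with $\tau/2\le q\le C(\Delta,B,\tau)$.
\end{theorem}

\begin{proof}
Put $\xi=(1-\tau)\eta+\tau/2$ and fix $\cQ$. By the Hahn--Banach theorem there is a probability $\nu$ on the cells of $\cQ$ such that $\int u\,d\nu=\E[\eta u]$ for all $\cQ$-measurable $u\in W$. It is dominated. For such $u$, item 1 of Lemma~\ref{lem:onesided} with $\rho=1$ gives
\[
 \E[\xi u]\le\int u_+\,d\nu+\frac\tau2\E u\le\frac\tau2\E|u|+C\E u_++\frac\tau2\E u=(C+\tau)\E u_+ .
\]
As $C$ does not depend on $\cQ$, we have $\E[\xi u]\le(C+\tau)\E u_+$ on all of $W$. Extend $u\mapsto\E[\xi u]$ to $L^1(\mu)$ under the same sublinear bound. The extension is represented by a function $q'$ with $0\le q'\le C+\tau$ and $\Pi q'=\xi$. Take $q=q'+\tau/2$.

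Each point of $M^\circ$ has the form $(1-\tau)\eta+\tau$ with $\eta\in M$, so $M^\circ\subset\Pi\cP$. The other inclusion is Eq.~\eqref{eq:easy}.
\end{proof}

\begin{example}[Ruzsa--Szemer\'edi]\label{ex:RS}
Take a tripartite graph with parts of size $n$ and $\alpha n^2$ triangles, in which each edge lies in exactly one triangle. Let $\Delta$ be generated by the three pairs, and let the $\mu_i$ be uniform. The uniform law on the triangles gives $\eta\in M$ with $\|\eta\|_\infty\le7/\alpha$. For $\tau=1/4$, the density $q$ gives probability at least $3/4$ to each of the three edge sets, hence at least $1/4$ to the set of triangles. That set has measure $\alpha/n$, so $n\le4\alpha\,C(\Delta,7/\alpha,1/4)$. Thus Th.~\ref{th:interior} contains the theorem of \citet{RS78} that $\alpha\to0$ as $n\to\infty$. Their graphs with $\alpha=n^{-o(1)}$ show that $C$ is not polynomial in $B$.
\end{example}

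The next lemma gives local invertibility.

\begin{lemma}\label{lem:linear}
If $1/B\le\omega\le B$, then $Lu=\Pi(\omega u)$ is an isomorphism of $W$.
\end{lemma}

\begin{proof}
Let $S\in\Delta$. The product of $u^S$ with a bounded function of $x_S$ is in $W$, so $\E_S[\omega u\,u^S]=\E_S[u^SLu]$. By the Cauchy--Schwarz inequality,
\[
 (\E_S|u^S|^2)^{1/2}\le B\|Lu\|_\infty+B^2(\E_S|u-u^S|^2)^{1/2}.
\]
Induction on $|S|$ and Eq.~\eqref{eq:slice} give $\|u\|_\infty\le C(\Delta,B)\|Lu\|_\infty$. The same bound holds for each weight $1-t+t\omega$, $0\le t\le1$, and at $t=0$ the operator is the identity. By the method of continuity, $L$ is onto.
\end{proof}

We can now prove the non-parametric counterpart of \citet[Th.~1]{P11}.

\begin{theorem}\label{th:main}
Assume that \eqref{eq:P} holds and that $\phi$ is unbounded. For every hierarchical model and every $p\in\cP$:
\begin{enumerate}
\item The mapping $\nabla K\colon V\to M^\circ$ is a bijection. If $\nabla K(u)=\Pi q$ and $1/B\le p,q\le B$, then $\|u\|_\infty\le C(\Delta,\phi,B)$.
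\item If $\phi$ is of class $C^m$, $1\le m\le\infty$, and $\phi'>0$, then $\nabla K$ is a $C^m$ diffeomorphism.
\item The conjugate $K^*$ is infinite outside $M$. On $M^\circ$ it is finite and is the Legendre transform: $K^*(\eta)=\E[\eta u]-K(u)$ for $\eta=\nabla K(u)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item The escort density is in $\cP$, so $\nabla K$ takes values in $M^\circ$. Let $u,u'\in W$ have the same gradient $\eta$, and subtract constants so that $K(u)=K(u')=0$. Then
\begin{equation}\label{eq:unique}
\begin{split}
 0=\E[p(f(u')-f(u))]&\ge\E[p f'(u)(u'-u)]\\
 &=\E[pf'(u)]\,\E[\eta(u'-u)],
\end{split}
\end{equation}
with strict inequality unless $u=u'$. Exchanging $u$ and $u'$ shows that $u=u'$. So $\nabla K$ is injective on $V$.

Let $\eta\in M^\circ$. By Th.~\ref{th:interior}, $\eta=\Pi q$ with $1/B\le p,q\le B$ for some $B$. We minimize $J(u)=K(u)-\E[qu]$ on $W$.

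Suppose first that the space is finite. Then $K(u)-\max u$ is bounded, so $J$ is coercive modulo constants. Let $u$ be a minimizer with $K(u)=0$, and put $Z=\E[pf'(u)]$. Then
\[
 \Pi(pf'(u))=\Pi(Zq).
\]
We bound $Z$ on both sides. As $f(t)\ge\phi(1)t_+$, we have $\E[qu]\le\beta$, where $\beta=B^2/\phi(1)$. Integrating $f(t)\ge f(u)+f'(u)(t-u)$ against $p$ gives
\[
 f(t)\ge1+Z(t-\beta),\qquad t\in\reals .
\]
The values $t=-1$ and $t=\beta+1$ give
\[
 \frac{1-f(-1)}{1+\beta}\le Z\le f(\beta+1).
\]
By Eq.~\eqref{eq:fprime}, the function $g=f'$ satisfies the assumptions of Th.~\ref{th:bound}. Hence $\|u\|_\infty\le C=C(\Delta,\phi,B)$.

In the general case, apply this on the cells of $\cQ$, with data $p_\cQ$ and $q_\cQ$. We get a minimizer $u(\cQ)$ of $J$ among the $\cQ$-measurable potentials, lying in $\{u\in W\colon|u|\le C\}$. This set is convex and weakly compact in $L^2$. On uniformly bounded sets $J$ is convex and, by Eq.~\eqref{eq:grad}, Lipschitz for the $L^1$ norm. So a weak cluster point $u$ of the net satisfies
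\[
 J(u)\le\limsup J(u(\cQ))\le\lim J(v_\cQ)=J(v),\qquad v\in W .
\]
Therefore $\nabla K(u)=\eta$, and $u-\E[pu]\in V$ has norm at most $2C$.

\item Here $f$ is $C^{m+1}$ and $f''>0$, so $\nabla K$ is $C^m$. Fix $u$ and put $\eta=\nabla K(u)$. Let $Z$ be the denominator in Eq.~\eqref{eq:grad}, and let $L$ be the operator of Lemma~\ref{lem:linear} for $\omega=pf''(u-K(u))$. The derivative of $\nabla K$ in the direction $v\in V$ is
\[
 Z^{-1}\big(L\bar v-\E[L\bar v]\,\eta\big),\qquad \bar v=v-\E[\eta v].
\]
It equals a given centered $\xi\in W$ if, and only if, $\bar v=L^{-1}(Z\xi+t\eta)$ for some real $t$. Exactly one $t$ gives $\E[\eta\bar v]=0$, because $\E[\eta L^{-1}\eta]=\E[\omega(L^{-1}\eta)^2]>0$. So the derivative is invertible, and the inverse function theorem applies.

\item If $\eta\notin M$, take $u$ with $\E[\eta u]>\esssup u$. Then $\E[\eta\,tu]-K(tu)\to+\infty$ as $t\to+\infty$. If $\eta\in M^\circ$, the supremum defining $K^*$ is attained at the point found in item 1.\qedhere
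\end{enumerate}
\end{proof}

\begin{example}[Boundary]
Unlike in the finite case, $K^*$ can be infinite on $M$. Take $[0,1]^3$ with Lebesgue measure and the three pair marginals. The uniform law on $x_1+x_2+x_3=1$, considered in \citet[Ex.~2.11]{GKZ20}, defines a point $\eta\in M$. For $u=-(x_1+x_2+x_3-1)^2\in W$ we have $\E[\eta u]=0$, while $K(tu)\to-\infty$ as $t\to+\infty$.
\end{example}

There is a version for ordinary marginals, which also covers bounded $\phi$, such as the one of \citet{N12}. It says that the marginals and the higher order deformed interactions can be prescribed independently. For finite exponential families this is the mixed parameterization of \citet{BN78} and \citet{A01}.

\begin{theorem}\label{th:mixed}
Assume \eqref{eq:P}. For every hierarchical model and every $p\in\cP$:
\begin{enumerate}
\item The mapping $q\mapsto\big(\Pi q,\,(1-\Pi)\ln_\phi(q/p)\big)$ is a $C^1$ diffeomorphism of $\cP$ onto $M^\circ\times(1-\Pi)L^\infty$.
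\item Each $\eta\in M^\circ$ equals $\Pi p_u$ for exactly one $u\in V$. This $p_u$ is the unique minimizer of $\E\big[p\int_1^{q/p}\ln_\phi(y)\,dy\big]$ among all densities $q$ with $\Pi q=\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item In the coordinate $\ell=\ln_\phi(q/p)\in L^\infty$ the mapping is
\[
 \ell\mapsto\big(\Pi(pf(\ell)),\,\ell-\Pi\ell\big).
\]
It is $C^1$, and its derivative is invertible by Lemma~\ref{lem:linear}. If $\ell$ and $\ell'$ have the same image, then $\ell-\ell'\in W$ and
\begin{equation}\label{eq:unique2}
 \E[p(f(\ell)-f(\ell'))(\ell-\ell')]=0,
\end{equation}
so $\ell=\ell'$. By Th.~\ref{th:interior}, it remains to solve $\Pi(pf(u+c))=\Pi q$ for $u\in W$, given $q\in\cP$ and $c\in L^\infty$.

Let $G'=f$ and $J(u)=\E[pG(u+c)-qu]$. Let $J_\cQ$ be the same functional with data $p_\cQ,q_\cQ,c_\cQ$. It is coercive on the $\cQ$-measurable potentials, and by Th.~\ref{th:bound} with $g=f$ its minimizers there are uniformly bounded. Moreover $J_\cQ\to J$ uniformly on bounded subsets of $W$. As in the previous proof, a weak cluster point minimizes $J$ on $W$, and so it solves the equation.

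\item The first statement is the case $c=0$. The functional is strictly convex. Its derivative at $p_u$ is $u-K(u)\in W$, which is orthogonal to $q-p_u$.\qedhere
\end{enumerate}
\end{proof}

\section{Exponential growth}
\label{sec:fast}

The growth condition cannot be removed from Th.~\ref{th:main} or Th.~\ref{th:mixed}.

\begin{theorem}\label{th:fail}
Assume \eqref{eq:E}. For each of the mappings $u\mapsto\nabla K(u)$ and $u\mapsto\Pi p_u$, there is a hierarchical model on countable spaces, with $p=1$, for which the image of $V$ is a proper subset of $M^\circ$.
\end{theorem}

\begin{proof}
Let $g(t)=f'(t+\theta)$ for the first mapping and $g(t)=f(t+\theta)$ for the second, where $\theta\in[-1,1]$ will be chosen at the end. We construct an unbounded potential $u$ such that the normalized marginals of $g(u)$ are in $M^\circ$.

\emph{Parameters.} By \eqref{eq:E}, $f$ grows faster than any power. So Eq.~\eqref{eq:fprime} gives $f(t/2)^{1/2}\le g(t)\le f(2t)$ for large $t$. Choose $j\ge2$ and $s=2j-1$ such that
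\[
 \lambda=\frac1{2(j-1)}\binom sj\ge4\Lambda^3 .
\]
For a large number $a$ and $k\ge0$, put
\[
 a_k=a\lambda^k,\qquad h_k=\frac12\binom sja_k=(j-1)a_{k+1},\qquad F_k=f(2h_k).
\]
Then $g(h_k)\le F_k$, and $F_{k+1}\ge g(h_{k+1})\ge f(2\Lambda^3h_k)^{1/2}\ge F_k^4$. Define
\[
 t_k(n)=\binom nja_k-h_k,\qquad \epsilon_k=\min_{j\le n\le s}g(t_k(n))^{-1/n},
\]
and let $n_k$ attain the minimum. We have $t_k(n)\le t_k(s)=h_k$, so $\epsilon_k\le g(h_k)^{-1/s}$. As $(j-1)/s\ge1/3$,
\begin{equation}\label{eq:eps}
 \epsilon_{k+1}\le F_k^{-4/s},\qquad F_k\,\epsilon_{k+1}^{j-1}\le F_k^{-1/3}.
\end{equation}
Below, $o(1)$ refers to $a\to\infty$ and is uniform in $\theta$ and in the state. In particular $\sum\epsilon_k$ and $\sum F_k^{-1/3}$ are $o(1)$.

\emph{The model.} There are three groups $G_i$, $i\in\mathbb Z/3$, of $s$ variables each, and two fair bits $b,b'\in\{0,1\}$. A variable of $G_i$ is at \emph{level} $k$ with probability $\epsilon_k$, for each $k\ge0$ with $k\equiv i\pmod3$. Otherwise it is \emph{at rest}. A maximal face consists of a set $T\subset G_i$ of size $j$, one variable of $G_{i+1}$, and one of the two bits.

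Let $N_k$ be the number of variables at level $k$. Put $b_k=b'$ for even $k$ and $b_k=1-b'$ for odd $k$. Define
\begin{equation}\label{eq:u}
 u=\sum_{k\ge0}a_k\binom{N_k}j\Big(N_{k+1}(b-b_k)-(j-1)b\Big).
\end{equation}
Call the level $k$ \emph{occupied} if $N_k\ge j$. Each group has at most one occupied level, so at most three terms are non-zero. Expand $\binom{N_k}j$ and $N_{k+1}$ into indicators. Since $\sum a_k\epsilon_k<\infty$, this writes $u$ as a finite sum of integrable functions of single faces.

\emph{An upper bound for $u$.} The term $k$ in Eq.~\eqref{eq:u} is positive only if $b=1$, $b_k=0$, and both $k$ and $k+1$ are occupied. The condition $b_k=0$ fixes the parity of $k$, so at most one term is positive. If the term $k$ is positive, then, keeping only the terms $k$ and $k+1$,
\[
 u\le a_k\binom{N_k}j(N_{k+1}-j+1)-h_k\binom{N_{k+1}}j\le t_k(N_k).
\]
Here we used $a_k\binom{N_k}j\le2h_k$, and $\binom nj\ge1+2(n-j)$ for $n\ge j$. Therefore
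\[
 g(u)\le g(0)+\sum_k\omega_k,\qquad \omega_k=g(t_k(N_k))\,\one_{\{N_k\ge j,\ N_{k+1}\ge j\}} .
\]

\emph{The marginals are bounded.} Fix a maximal face $A$, with its set $T\subset G_i$, and fix $x_A$. Call the variables outside $A$ free.

If $k+1\not\equiv i$, then $N_{k+1}\ge j$ requires $j-1$ free variables at level $k+1$. So $\E_A\omega_k\le2^sF_k^{-1/3}$ by Eq.~\eqref{eq:eps}.

If $k+1\equiv i$, the whole group of the level $k$ is free, and
\[
 \E_A\omega_k\le\mu(N_{k+1}\ge j\mid x_A)\sum_{n=j}^s\binom sn\epsilon_k^n\,g(t_k(n))\le2^s\mu(N_{k+1}\ge j\mid x_A).
\]
The last probability is at most $s\epsilon_{k+1}$, unless all of $T$ is at level $k+1$. Call $k$ \emph{exceptional} in that case. There is at most one exceptional $k$, and
\begin{equation}\label{eq:small}
 \sum_{k\text{ not exceptional}}\E_A\omega_k=o(1).
\end{equation}
Hence $\Pi g(u)$ is bounded.

\emph{The marginals are interior.} Consider the following disjoint events.
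\begin{itemize}
\item $D_0$: no level $k\ge1$ is occupied. Here $u$ is bounded.
\item $D_k$, $k\ge1$: only the level $k$ is occupied, and $b=b_k=0$. Here $u=0$.
\item $D'_k$, $k\ge0$: only the levels $k$ and $k+1$ are occupied, $N_k=n_k$, $N_{k+1}=j$, and $b=b_{k+1}=1$. Here $u=t_k(n_k)$, so $g(u)=\omega_k=\epsilon_k^{-n_k}$.
\end{itemize}
The function
\[
 \sigma=\one_{D_0}+2\sum_{k\ge1}\one_{D_k}+2\sum_{k\ge0}\binom s{n_k}^{-1}\omega_k\one_{D_k'}
\]
therefore satisfies $\tau\sigma\le g(u)$ for some $\tau>0$.

We claim that $\E_A\sigma=1+o(1)$. With probability $1-o(1)$, all free variables in the three groups are at rest. If there is no exceptional $k$, this puts the state in $D_0$, and the claim follows from Eq.~\eqref{eq:small}. If $k$ is exceptional, then up to $o(1)$ only $D_{k+1}$ and $D'_k$ contribute. They give respectively
\[
 2\mu(b=b_{k+1}=0\mid x_A)\quad\text{and}\quad2\mu(b=b_{k+1}=1\mid x_A),
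\]
up to $o(1)$. These add up to $1$, because one of the bits is free.

So $\Pi\sigma\ge1/2$ for large $a$. The function $g(u)-\tau\sigma+\tau\Pi\sigma$ is then at least $\tau/2$ and has the same marginals as $g(u)$. By Eq.~\eqref{eq:easy}, the point $\eta=\Pi g(u)/\E g(u)$ is in $M^\circ$.

\emph{Conclusion.} We have $u=0$ with probability $1-o(1)$, and everywhere
\[
 f(u+\theta)\le f(1)+\sum_kF_k\one_{\{N_{k+1}\ge j\}} .
\]
By Eq.~\eqref{eq:eps}, $\E f(u+\theta)=f(\theta)+o(1)$. This expectation is continuous in $\theta$, because each $\epsilon_k$ is continuous and the bounds in Eq.~\eqref{eq:eps} do not depend on $\theta$. As $f(-1)<1<f(1)$, for large $a$ we can choose $\theta$ such that $\E f(u+\theta)=1$.

Suppose that $\eta$ is the image of some $u'\in W$, normalized by $K(u')=0$. Since $u$ is a finite sum of integrable functions of faces, its integral against a density with bounded marginals exists and depends on those marginals only. So Eq.~\eqref{eq:unique} for the first mapping, or Eq.~\eqref{eq:unique2} for the second, applies to $u+\theta$ and $u'$. It gives $u'=u+\theta$. But $u$ takes each value $h_k$ with positive probability, and $h_k\to\infty$. This is a contradiction.
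\end{proof}

\section{Discussion}
\label{sec:disc}

By Th.~\ref{th:main}, for $0<\kappa<1$ every hierarchical Kaniadakis family has two global charts, the potentials and the escort marginals, related by a smooth Legendre transform. Th.~\ref{th:mixed} solves the corresponding maximum entropy problem at every interior point. By Th.~\ref{th:fail}, neither set of marginals need fill $M^\circ$ when $\kappa=0$.

The existence proof in Th.~\ref{th:mixed} allows a bounded offset $c$, so it covers the charts $\exp_\phi(u-K(u)+\ln_\phi p)$ of \citet{VC13}. It works for any $g$ as in Th.~\ref{th:bound}, so it also gives bounded potentials for Tsallis' exponentials with a cut-off. For the escort mapping, some restriction such as unboundedness of $\phi$ is to be expected: \citet{MP17} show that, for bounded $\phi$, not every bounded positive density is an escort density.

The closest result we know is due to \citet{CL20}. They prove global smooth invertibility in $L^\infty$ for the ordinary exponential when the faces are single variables, and the plan of combining local inversion with a priori bounds is theirs. Other convex entropies, again with non-overlapping marginals, are treated by \citet{DG20}. Overlapping marginals are studied by \citet{GKZ20} for the linear transport problem. Assuming that the marginals are \emph{reducible}, that is, in $\Pi\cP$ for some product measure, they obtain integrable dual potentials. They obtain bounded ones for three variables with product marginals. Th.~\ref{th:interior} shows that, for a given product measure, their assumption means exactly that the marginals are interior to the polytope.

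We have not decided the case of growth strictly between \eqref{eq:P} and \eqref{eq:E}, such as $\exp(\ln^2t)$. Our constants come from a compactness argument and are not explicit. By Ex.~\ref{ex:RS}, any explicit form of Th.~\ref{th:interior} gives a bound in the Ruzsa--Szemer\'edi problem.

\end{document}
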